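\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title[Mixed policies on a common noise path]{Comparing Mixed Policies and Relaxed Controls Uniformly over Lipschitz Feedbacks on a Common Noise Path}
\author{Claude}
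\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reinforcement learning executes a mixed policy by drawing an action at each of $N$ time steps. When only the drift is controlled, Carmona and Lauri\`ere proved that, for each Lipschitz policy, the resulting trajectory is within $O(N^{-1/2})$ of the relaxed one in quadratic mean. We ask what remains of this estimate when all policies share one Brownian path and one sequence of sampling seeds, and the supremum over policies is taken inside the expectation. The drift is bounded and Lipschitz, actions lie in $[0,1]^k$, and policies are $1$-Lipschitz in total variation. If the volatility is constant of rank at least three and the drift depends nondegenerately on the action, the best rate is exactly $N^{-1/\max(3,2k)}$: one sampler attains it, and no sampler does better in any such model. We also find the worst-case rates for constant volatilities of rank one and two. For a merely Lipschitz volatility, uniform convergence can fail for every sampler. The worst-case error over $K\le\exp((\log N)^2)$ policies is then of order $N^{-1/2}\exp(\Theta(\sqrt{\log K}))$, and $\exp((\log N)^{2+\varepsilon})$ policies can keep it away from zero.
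\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Randomized actions are a basic ingredient of Reinforcement Learning (RL). A mixed policy attaches to each state a distribution of actions, and the agent draws from it at every time step. In a simulator, these draws and the noise of the environment come from a random number generator. Its output is often fixed and reused for all candidate policies, so that they are compared under the same circumstances. This device of \emph{common random numbers} underlies, for example, the policy search method of Ng and Jordan~\cite{NJ}.

Stochastic control in continuous time has its own form of randomization, the relaxed control, in which the coefficients are averaged over the actions and nothing is drawn~\cite{EKNJ}. Since it was proposed in~\cite{WZZ} as a model of exploration, several works have related it to sampling on a time grid. Linear-quadratic models are treated in~\cite{STZ}, a description of the limit by random measures is given in~\cite{BT}, and the discretization of regularized problems is studied in~\cite{PZZ}. Our starting point is the theorem of Carmona and Lauri\`ere~\cite{CL}: if the volatility is not controlled and the data are Lipschitz, with bounded drift, then the sampled trajectory on a grid of $N$ steps is within $O(N^{-1/2})$ of the relaxed trajectory. Jia, Ouyang and Zhang~\cite{JOZ} obtain the order $1/2$ for almost every Brownian path and for unbounded drifts, along with weak error bounds which hold with high probability in the sampling noise.

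These trajectory estimates concern a policy chosen before the noise is drawn. Kotlov~\cite{Kotlov} approximates finitely many relaxed controls jointly, in law. However, a search with common random numbers returns a policy which depends on the noise, and to cover such a policy one needs the supremum over policies \emph{inside} the expectation. The purpose of this paper is to find how far the theorem of~\cite{CL} can be strengthened in this direction. We take actions in $[0,1]^k$ and policies which are $1$-Lipschitz in total variation. The answer could depend on the \emph{sampler}, that is, the function which turns a distribution and a uniform seed into an action. All our lower bounds hold for every sampler.

Suppose first that the volatility is constant, of rank at least three, and that the derivative of the drift in the action is continuous and of rank $k$ somewhere at the initial state. We prove that the optimal uniform rate is $N^{-1/\max(3,2k)}$. The lower bound holds in each such model, and it survives averaging over a polynomially growing number of episodes. So the dimension of the action space, which does not affect the exponent for a single policy, governs the uniform one. For ranks one and two, the worst-case rates over models are $N^{-2/\max(5,3k)}$ and $(N\log N)^{-1/\max(3,2k)}$. If the volatility is only assumed to be Lipschitz, as in~\cite{CL}, there need be no uniform convergence at all. We construct a model in which $\exp((\log N)^{2+\varepsilon})$ policies suffice to destroy it, and we show that $\exp(o((\log N)^2))$ policies never do.

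The closest results we know of are the uniform laws of large numbers of~\cite{NJ} and the generalization bounds of~\cite{WZXS}, in which the number of episodes grows and the time step is fixed. Theorem~2 of~\cite{NJ} shows that a badly designed simulator can destroy uniform convergence, but there a better simulator restores it. Javeed and Milz~\cite{JM} show that optimization can turn fluctuations of sampled Brownian increments into a bias which grows as the mesh is refined. As for methods, our upper bounds use chaining with brackets~\cite{Ossiander,VW}. Our lower bounds develop the bump construction of Bakhvalov and Dudley, see~\cite{Dudley}, which gives the exponent $\alpha/(1+\alpha)$ for subgraphs of $\alpha$-H\"older functions and so suggests $1/3$ for Brownian paths. Here the sampler is arbitrary, and each bump moves the trajectory on which the later bumps must be placed. The exponent $1/(2k)$ comes from a different perturbation, which removes from the policy a neighborhood of the action about to be drawn. The example with Lipschitz volatility is in the spirit of Davie's examples of pathwise non-uniqueness for coefficients less regular than $C^2$~\cite{Davie}.

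We proceed in the following order. Section~\ref{se:model} recalls the two dynamics and formulates the question. Section~\ref{se:samplers} isolates two properties shared by all samplers. Section~\ref{se:main} proves the optimal rate for constant volatility, and Section~\ref{se:low} treats ranks one and two. Section~\ref{se:lipschitz} is devoted to state-dependent volatility.

\section{\textbf{Relaxed and Sampled Dynamics on a Common Noise Path}}
\label{se:model}

\subsection{The Estimate for One Policy}
Throughout, $A=[0,1]^k$. A \emph{model} consists of a horizon $T<\infty$, an initial state $x_0\in\RR^d$, a bounded Lipschitz drift $b:\RR^d\times A\to\RR^d$, and a Lipschitz volatility $\sigma:\RR^d\to\RR^{d\times d}$. For $\mu,\nu\in\cP(A)$ we write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, and we set
$$
\Pi=\bigl\{\pi:\RR^d\to\cP(A)\ :\ \|\pi(x)-\pi(y)\|\le|x-y|\text{ for all }x,y\bigr\}.
$$
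Total variation is the distance implicit in~\cite{CL}, where the effect of the policy on the drift is bounded through $\|b\|_\infty\|\pi\|_{Lip}$. Given a $d$-dimensional Brownian motion $W$, the \emph{relaxed state} solves
$$
dX^\pi_t=\tilde b^\pi(X^\pi_t)\,dt+\sigma(X^\pi_t)\,dW_t,\qquad X_0^\pi=x_0,\qquad
\tilde b^\pi(x)=\int_A b(x,a)\,\pi(x)(da).
$$
The functions $\tilde b^\pi$ are bounded and Lipschitz, uniformly over $\Pi$.

A \emph{sampler} is a Borel map $\rho:\cP(A)\times[0,1]\to A$ such that $\rho(\mu,U)$ has law $\mu$ whenever $U$ is uniform on $[0,1]$. The Blackwell--Dubins function~\cite{BD} used in~\cite{CL} is an example. The \emph{seeds} $U_0,U_1,\dots$ are independent uniform variables, independent of $W$. With $h=T/N$, $t_n=nh$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$, the \emph{sampled state} starts from $x_0$ and satisfies
$$
\hat X^\pi_{n+1}=\hat X^\pi_n+h\,b\bigl(\hat X^\pi_n,\rho(\pi(\hat X^\pi_n),U_n)\bigr)+\sigma(\hat X^\pi_n)\Delta W_n .
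$$
We denote by $\cF_n$ the $\sigma$-field generated by $(U_m)_{m<n}$ and $(W_t)_{t\le t_n}$, and we set
$$
\cE_N(\pi)=\max_{0\le n\le N}|X^\pi_{t_n}-\hat X^\pi_n|.
$$
The theorem of~\cite[Section~5]{CL} states that $\EE[\cE_N(\pi)^2]^{1/2}=O(N^{-1/2})$ for each $\pi$.

Unless otherwise indicated, the positive constants $c$ and $C$ depend only on the model, and they may change from line to line. They never depend on $N$, the policy or the sampler. The same applies to the threshold implicit in ``for $N$ large''.

\subsection{The Uniform Error}
The discrepancy between the two dynamics is driven by
$$
D^\pi_n=h\sum_{m<n}\xi\bigl(\hat X^\pi_m,\pi(\hat X^\pi_m),U_m\bigr),\qquad
\xi(x,\mu,u)=b\bigl(x,\rho(\mu,u)\bigr)-\int_A b(x,a)\,\mu(da).
$$
When $\sigma$ is constant, the relaxed equation can be solved path by path for all $\pi$ at once, and we define
$$
\Delta_N(\rho)=\EE\Bigl[\sup_{\pi\in\Pi}\cE_N(\pi)\Bigr].
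$$
The set $\Pi$ is Polish for locally uniform weak convergence, and $\cE_N$ is jointly Borel in the policy and the noise. The supremum is therefore measurable on the completed probability space.

\begin{lemma}\label{le:reduction}
If $\sigma$ is constant, there is a random variable $R_N\ge0$ with $\EE[R_N]\le CN^{-1/2}$ such that, for all $\pi\in\Pi$,
$$
\cE_N(\pi)\le C\Bigl(\max_n|D^\pi_n|+R_N\Bigr),\qquad
\max_n|D^\pi_n|\le C\bigl(\cE_N(\pi)+R_N\bigr).
$$
\end{lemma}

\begin{proof}
Let $\underline t$ be the last grid time not exceeding $t$. Then
$$
\hat X^\pi_n-X^\pi_{t_n}=D^\pi_n+h\sum_{m<n}\bigl[\tilde b^\pi(\hat X^\pi_m)-\tilde b^\pi(X^\pi_{t_m})\bigr]
+\int_0^{t_n}\bigl[\tilde b^\pi(X^\pi_{\underline t})-\tilde b^\pi(X^\pi_t)\bigr]dt .
$$
The integral is bounded by $CR_N$, where $R_N=h+\int_0^T|W_t-W_{\underline t}|\,dt$. The second inequality follows directly, and the first follows from the discrete Gronwall inequality.
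\end{proof}

\section{\textbf{Two Constraints Which No Sampler Can Avoid}}
\label{se:samplers}

Since a sampler must reproduce every distribution exactly, it has to react when the distribution changes. We quantify this in two ways.

\subsection{What Happens when a Coin is Tilted?}
Fix distinct actions $a_0,a_1$, and for $p\in[0,1]$ set
$$
\mu_p=(1-p)\delta_{a_0}+p\,\delta_{a_1},\qquad \psi(p,u)=\one_{\{\rho(\mu_p,u)=a_1\}}-p .
$$

\begin{lemma}\label{le:coin}
Let $p_n,p'_n\in[0,1]$ be finitely many numbers with $|p_n-p_n'|\le1/2$. Put $Z=\sum_n\psi(p_n,U_n)$, $Z'=\sum_n\psi(p'_n,U_n)$ and $v=\Var(Z-Z')$. Then
$$
v\ge\frac12\sum_n|p_n-p'_n|,\qquad \EE[\max(Z,Z')]\ge\frac{v}{2\sqrt{3v+4}} .
$$
\end{lemma}

\begin{proof}
A variable with values in $\{-1,0,1\}$ and mean $p-p'$ has variance at least $|p-p'|-|p-p'|^2$, which gives the first bound. The variable $Z-Z'$ is a sum of independent centered terms bounded by $2$, so its fourth moment is at most $3v^2+4v$. H\"older's inequality gives $v\le(\EE|Z-Z'|)^{2/3}(3v^2+4v)^{1/3}$. Finally, $\EE[\max(Z,Z')]=\frac12\EE|Z-Z'|$.
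\end{proof}

\subsection{What Happens when the Drawn Action is Removed?}
We shall use the following nondegeneracy condition.

\smallskip\noindent
\textbf{(ND)} \emph{For some interior point $a_*$ of $A$, the derivative $\partial_ab$ exists and is continuous near $(x_0,a_*)$, and $\partial_ab(x_0,a_*)$ has rank $k$.}
\smallskip

\begin{lemma}\label{le:hole}
Assume \textup{(ND)} and $k\ge2$. There are a ball $O$ centered at $x_0$, a measure $\mu\in\cP(A)$ and $r_0>0$ with the following property. For every sampler and every $r\in(0,r_0]$, there exist a unit vector $\be$, a Borel set $G\subset[0,1]$ of measure at least $1/(2d)$, and a finitely valued Borel map $u\mapsto\mu^u\in\cP(A)$ such that
$$
\|\mu^u-\mu\|\le r,\qquad
\be\cdot\xi(x,\mu^u,u)\ge\be\cdot\xi(x,\mu,u)+c\,r^{1/k},\qquad x\in O,\ u\in G .
$$
\end{lemma}

\begin{proof}
Let $B=\partial_ab(x_0,a_*)$ and let $\alpha>0$ be its smallest singular value. Choose $O$ and a cube $A'\subset A$ so that $\partial_ab-B$ has operator norm at most $\alpha/(2\sqrt d)$ on $O\times A'$. Let $\mu$ be uniform on $A'$. Divide $A'$ into $q^k$ congruent cubes, with $q=\lceil3r^{-1/k}\rceil$. For each such cube $Q$, let $\mu_Q$ be $\mu$ conditioned to avoid $Q$ and all the cubes touching it. Then $\|\mu_Q-\mu\|\le(3/q)^k\le r$.

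Set $\mu^u=\mu_Q$ when $a(u)=\rho(\mu,u)$ belongs to $Q$, and let $a'(u)=\rho(\mu^u,u)$. There are finitely many cubes, so for almost every $u$ each $\rho(\mu_Q,u)$ lies in the support of $\mu_Q$. For almost every $u$, therefore, $a(u),a'(u)\in A'$ and $|a'(u)-a(u)|\ge cr^{1/k}$. One of the $2d$ signed coordinate vectors, say $\be$, satisfies $\be\cdot B(a'-a)\ge|B(a'-a)|/\sqrt d$ on a set $G$ of such $u$ of measure at least $1/(2d)$. For $u\in G$ and $x\in O$,
$$
\be\cdot\bigl(b(x,a')-b(x,a)\bigr)\ge\frac{\alpha}{2\sqrt d}\,|a'-a|\ge c\,r^{1/k}.
$$
The means of $b(x,\cdot)$ under $\mu^u$ and $\mu$ differ by at most $2\|b\|_\infty r$, which is negligible for small $r$ because $k\ge2$.
\end{proof}

\subsection{A Preliminary Count}
The following heuristic explains the exponents. A Brownian path in dimension at least three crosses about $r^{-2}$ separate regions of diameter $r$, and spends about $Nr^2$ steps in each. A Lipschitz policy can be changed by about $r$ in each region independently. For $r\asymp N^{-1/3}$, Lemma~\ref{le:coin} yields a gain of the order of one action per region, hence a displacement $hr^{-2}\asymp N^{-1/3}$. For $r\asymp N^{-1/2}$, each step has a region of its own, and Lemma~\ref{le:hole} yields $N^{-1/(2k)}$. The count ignores the effect of the policy on the path, which the proof will have to handle.

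\section{\textbf{The Optimal Uniform Rate for a Constant Volatility}}
\label{se:main}

We first describe the sampler which turns out to be optimal. It inverts a distribution function along a space-filling curve, a device familiar in quasi-Monte Carlo methods~\cite{GC}. Let $\gamma:[0,1]\to A$ be a surjection which is H\"older of order $1/k$~\cite{Milne}, with $\gamma$ the identity if $k=1$. The map $\iota(a)=\min\gamma^{-1}(a)$ is a Borel right inverse of $\gamma$. Set
$$
F_\mu(v)=\mu(\iota\le v),\qquad F_\mu^{-1}(u)=\min\{v\in[0,1]:F_\mu(v)\ge u\}.
$$
Then $\rho^*(\mu,u)=\gamma(F^{-1}_\mu(u))$ is a sampler.

\begin{theorem}\label{th:main}
Assume that $\sigma$ is constant, and let $\kappa$ be its rank.
\begin{enumerate}
\item[(i)] We have $\Delta_N(\rho^*)\le CN^{-1/\max(3,2k)}$.
\item[(ii)] If $\kappa\ge3$ and $b(x_0,\cdot)$ is not constant, then for $N$ large, every sampler satisfies $\Delta_N(\rho)\ge cN^{-1/3}$.
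\item[(iii)] If $\kappa\ge3$ and \textup{(ND)} holds, then for $N$ large, every sampler satisfies $\Delta_N(\rho)\ge cN^{-1/\max(3,2k)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the lower bounds, the sampler may be designed with knowledge of the model and of $N$. The proof of (ii) uses only two actions. Conversely, a finite action set can be placed in $[0,1]$, with $b$ interpolated linearly. Under the assumptions of (ii), the optimal rate for a finite action set is therefore $N^{-1/3}$. Also, a bounded Lipschitz running cost can be appended to the state as a further coordinate. Hence (i) also bounds the uniform error on the realized cost, if the terminal cost is Lipschitz.
\end{remark}

The proof of (i) uses two standard facts.

\smallskip\noindent
\textbf{(F1)} \cite[Theorem~2.7.5]{VW}. For $0<\eta\le1$, the nondecreasing functions from $\{1,\dots,M\}$ to $[0,1]$ are covered by $\exp(C/\eta)$ brackets $\{q:q^-\le q\le q^+\}$ of \emph{mean width} $M^{-1}\sum_i(q^+(i)-q^-(i))\le\eta$. The constant does not depend on $M$.

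\smallskip\noindent
\textbf{(F2)} \cite[Lemmas~2.2.9 and~2.2.10]{VW}. For a function $\Phi$ on $\{0,\dots,N-1\}\times[0,1]$, put
$$
\langle\Phi\rangle=\frac1N\sum_m\int_0^1\Phi(m,u)\,du,\qquad
\GG(\Phi)=\frac1N\sum_m\Phi(m,U_m)-\langle\Phi\rangle .
$$
For a family of at most $e^{H}$ functions, $H\ge1$, with $|\Phi|\le4$ and $\langle\Phi^2\rangle\le v$, Bernstein's inequality gives $\EE[\max|\GG(\Phi)|]\le C(\sqrt{vH/N}+H/N)$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\ \vskip 4pt\noindent\textbf{Step 1: A class containing all the trajectories. }
Equip $\{0,\dots,N-1\}$ with the distance
$$
\delta(m,m')=|t_m-t_{m'}|+|\sigma(W_{t_m}-W_{t_{m'}})|,
$$
and let $H(r)$ be the least cardinality of an $r$-net. Cut $[0,T]$ at the successive times at which $(t,\sigma W_t)$ has moved by $r/2$ for this distance. For $r\le1$, the durations are i.i.d.\ and exceed $cr^2$ with probability at least $1/2$. Hence
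\begin{equation}\label{fo:cover}
\EE[H(r)]\le Cr^{-2}.
\end{equation}
For every $\pi\in\Pi$ and all values of the seeds, we can write $\hat X^\pi_m=x_0+\sigma W_{t_m}+\phi(t_m)$ and $\mu_m=\pi(\hat X_m^\pi)$, where
\begin{equation}\label{fo:class}
\phi(0)=0,\qquad \|\phi\|_{Lip}\le\|b\|_\infty,\qquad \|\mu_m-\mu_{m'}\|\le(1+\|b\|_\infty)\,\delta(m,m').
\end{equation}
Let $\Theta$ be the set of all $\theta=(\phi,(\mu_m)_{m<N},n)$ satisfying \eqref{fo:class} and $0\le n\le N$. It depends on $W$ but not on the seeds. For $f:\RR^d\times[0,1]\to\RR$, set
$$
\Phi^f_\theta(m,u)=\one_{\{m<n\}}\,f\bigl(x_0+\sigma W_{t_m}+\phi(t_m),F^{-1}_{\mu_m}(u)\bigr).
$$
If $\beta(x,v)$ is a coordinate of $b(x,\gamma(v))$, the corresponding coordinate of $D_n^\pi$ equals $T\,\GG(\Phi^\beta_\theta)$ for some $\theta\in\Theta$.

\vskip 6pt\noindent\textbf{Step 2: Brackets. }
Fix $W$ and an integer $M\ge1$. Let $f$ be bounded by $1$, $M$-Lipschitz in $x$, and constant in $v$ on each of $[0,1/M],(1/M,2/M],\dots,(1-1/M,1]$. Put
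$$
\cH_j=\sum_{l=0}^j2^{5(j-l)/4}H(2^{-l}),\qquad j\ge0 .
$$
This sequence is increasing, and $\cH_j\ge2^j$. We claim that $\Theta$ has a partition into at most $\exp(C\cH_j)$ cells, each carrying a function $\Psi$ such that
\begin{equation}\label{fo:envelope}
|\Phi^f_\theta-\Phi^f_{\theta'}|\le\Psi\le4\quad\text{for $\theta,\theta'$ in the cell},\qquad \langle\Psi\rangle\le CM2^{-j}.
\end{equation}

Write $q_m(i)=F_{\mu_m}(i/M)$, and choose a minimal $2^{-l}$-net for each $l\le j$. Given $m$, let $m_j$ be its nearest point in the net of level $j$, and let $m_{l-1}$ be the nearest point to $m_l$ in the net of level $l-1$, with a fixed rule for ties. Then
$$
q_m=q_{m_0}+\sum_{l=1}^j(q_{m_l}-q_{m_{l-1}})+(q_m-q_{m_j}).
$$
The last term is bounded by $C2^{-j}$. As $m$ varies, there are at most $H(2^{-l})$ terms of level $l$, counting $q_{m_0}$ as the term of level $0$. By \eqref{fo:class} and the Jordan decomposition, each is a difference of two nondecreasing functions with values in $[0,C2^{-l}]$. By (F1), it lies in one of $\exp(C2^{5(j-l)/4})$ brackets of mean width $2^{-j-(j-l)/4}$. Adding these brackets, we partition $\Theta$ into $\exp(C\cH_j)$ cells, on each of which $q_m^-\le q_m\le q_m^+$ with mean width at most $C2^{-j}$ for every $m$.

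Refine the partition so that, within a cell, $\phi$ varies by at most $2^{-j}$ in the uniform norm and $n$ stays in an interval $[n^-,n^+]$ of length at most $N2^{-j}$ with integer endpoints. Since $\phi$ is Lipschitz, this multiplies the number of cells by at most $\exp(C2^j)$. Given a cell, let $E$ be the set of $(m,u)$ such that $n^-\le m<n^+$ or $u\in\bigcup_i[q^-_m(i),q^+_m(i)]$. Then $\langle\one_E\rangle\le CM2^{-j}$. Now $F_{\mu_m}^{-1}(u)\le i/M$ if and only if $u\le q_m(i)$. So outside $E$, all the quantiles arising from the cell lie in the same one of the $M$ intervals. Thus $\Psi=2\cdot\one_E+\min(2,M2^{-j})$ satisfies \eqref{fo:envelope}.

\vskip 6pt\noindent\textbf{Step 3: Chaining and proof of (i). }
Choose a representative in each cell. Let $\theta_j$ and $\Psi_j$ be the representative and the function attached to the cell of level $j$ containing $\theta$. For any $J\ge0$,
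$$
|\GG(\Phi^f_\theta)|\le|\GG(\Phi^f_{\theta_0})|+\sum_{j=1}^J|\GG(\Phi^f_{\theta_j}-\Phi^f_{\theta_{j-1}})|+|\GG(\Psi_J)|+2\langle\Psi_J\rangle .
$$
The $j$-th difference ranges over $\exp(C\cH_j)$ functions. It is dominated by $\Psi_j+\Psi_{j-1}$, so its mean square is at most $CM2^{-j}$. We apply (F2) given $W$, and then Jensen's inequality, to obtain
\begin{equation}\label{fo:chain}
\EE\Bigl[\sup_\theta|\GG(\Phi^f_\theta)|\Bigr]\le CM2^{-J}+C\sum_{j=0}^J\Bigl(\sqrt{\frac{M2^{-j}\EE[\cH_j]}{N}}+\frac{\EE[\cH_j]}N\Bigr).
\end{equation}
By \eqref{fo:cover}, $\EE[\cH_j]\le C4^j$. The choice $2^J\asymp(MN)^{1/3}$ bounds the right side by $C(M^2/N)^{1/3}$. The left side is also at most $2$.

Let $\beta_l(x,v)$ be the value of $\beta(x,\cdot)$ at the right endpoint of the interval containing $v$, for $M=2^l$, and let $\beta_{-1}=0$. The function $\beta_l-\beta_{l-1}$ is bounded by $C2^{-l/k}$ and is $C$-Lipschitz in $x$. After division by $C2^{-l/k}$, it satisfies the assumptions of Step~2 with $M=2^l$. Since $\beta_l\to\beta$ uniformly,
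\begin{equation}\label{fo:sum}
\EE\Bigl[\sup_\pi\max_n|D^\pi_n|\Bigr]\le C\sum_{l\ge0}2^{-l/k}\min\bigl\{1,(4^l/N)^{1/3}\bigr\}.
\end{equation}
For $k=1$, the sum is $O(N^{-1/3})$. For $k\ge2$, its terms increase geometrically until $2^l\asymp\sqrt N$ and then decrease geometrically, so it is $O(N^{-1/(2k)})$. Lemma~\ref{le:reduction} gives (i).

\vskip 6pt\noindent\textbf{Step 4: The state seldom returns near its past. }
From now on $\kappa\ge3$. Let $\cU$ be a $\sigma$-field which is independent of $W$ and for which all the seeds are measurable. Consider any process $Y_{n+1}=Y_n+h\,b_n+\sigma\Delta W_n$ started at $x_0$, where $|b_n|\le\|b\|_\infty$ and $b_n$ is $\cU\vee\cF_n$-measurable. We claim that
\begin{equation}\label{fo:return}
\PP\Bigl(\min_{0\le m\le n-l}|Y_n-Y_m|\le2r\Bigr)\le C\Bigl(\frac r{\sqrt{lh}}\Bigr)^{1/2},\qquad 1\le l\le n\le N,\quad r>0 .
\end{equation}
Choose a $\kappa\times d$ matrix $\Lambda$ with $\Lambda\sigma\sigma^*\Lambda^*=I_\kappa$. By Girsanov's theorem there is a probability $\QQ$, equal to $\PP$ on $\cU$, under which $\Lambda(Y_n-x_0)$ is a standard Brownian motion observed on the grid and independent of $\cU$. As the drift is bounded, $\EE_\QQ[(d\PP/d\QQ)^2]\le C$, so $\PP(E)\le C\,\QQ(E)^{1/2}$ for every event $E$. Now reverse time from $t_n$ and keep three coordinates. If $B$ is a three-dimensional Brownian motion, the $\QQ$-probability of the event in \eqref{fo:return} is at most
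$$
\PP\Bigl(\inf_{t\ge lh}|B_t|\le Cr\Bigr)=\EE\bigl[\min(1,Cr/|B_{lh}|)\bigr]\le\frac{Cr}{\sqrt{lh}} ,
$$
which proves the claim.

\vskip 6pt\noindent\textbf{Step 5: Proof of (ii). }
Choose $a_0,a_1$ and a unit vector $\be$ such that $w(x)=\be\cdot(b(x,a_1)-b(x,a_0))$ is positive at $x_0$. With the notation of Lemma~\ref{le:coin}, $\be\cdot\xi(x,\mu_p,u)=w(x)\psi(p,u)$ for each $p$ and almost every $u$. Let $\varepsilon\in(0,1/2)$ be a constant to be fixed below, and set
$$
r=\varepsilon N^{-1/3},\qquad \ell=\lceil2/r\rceil,\qquad \cI=[\tfrac12,\tfrac12+r].
$$
We measure the sensitivity of the sampler on $\cI$ by
$$
v_*=\sup_{p,p'\in\cI}\Var\bigl(\psi(p,U_0)-\psi(p',U_0)\bigr).
$$
Lemma~\ref{le:coin} gives $v_*\ge r/2$, so $\ell v_*\ge1$. Fix $p^0,p^1\in\cI$ for which the variance is at least $v_*/2$. On the blocks $B_j=\{j\ell,\dots,(j+1)\ell-1\}$, put $Z^i_j=\sum_{n\in B_j}\psi(p^i,U_n)$, and let $i_j\in\{0,1\}$ maximize $Z_j^i$. This choice depends only on the seeds of $B_j$, and Lemma~\ref{le:coin} gives
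\begin{equation}\label{fo:gain}
\EE[Z^{i_j}_j]\ge c\sqrt{\ell v_*}.
\end{equation}

We construct a trajectory $\hat X$ and $1$-Lipschitz functions $g_j:\RR^d\to\cI$ block by block, starting from $g_{-1}\equiv p^0$. Suppose that $g_{j-1}$ and $\hat X_0,\dots,\hat X_{j\ell}$ are constructed and $\cF_{j\ell}$-measurable. Let $\Gamma_j=\{\hat X_m:m<j\ell\}$. For $i=0,1$, let $g^i_j(x)$ be the point closest to $p^i$ in the interval
$$
\Bigl[\max_{y\in\Gamma_j}\bigl(g_{j-1}(y)-|x-y|\bigr),\ \min_{y\in\Gamma_j}\bigl(g_{j-1}(y)+|x-y|\bigr)\Bigr],
$$
read as $\RR$ if $\Gamma_j$ is empty. Its endpoints are the extremal Lipschitz extensions of McShane~\cite{McShane}, and it contains $g_{j-1}(x)$. So $g_j^i$ is $1$-Lipschitz with values in $\cI$, it equals $g_{j-1}$ on $\Gamma_j$, and it equals $p^i$ wherever $\dist(x,\Gamma_j)\ge r$.

Let $Y^i$ coincide with $\hat X$ up to time $j\ell$ and follow the policy $x\mapsto\mu_{g^i_j(x)}$ afterwards. Set $g_j=g_j^{i_j}$, and continue $\hat X$ as $Y^{i_j}$ up to time $(j+1)\ell$. Later modifications do not change the values at the states already used. Consequently, after $J$ blocks, $\hat X$ is the sampled trajectory up to time $J\ell$ of the single policy $\pi=\mu_{g_{J-1}(\cdot)}\in\Pi$. Almost surely,
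$$
\be\cdot D^\pi_{J\ell}=h\sum_{j<J}V^{i_j}_j,\qquad V^i_j=\sum_{n\in B_j}w(Y^i_n)\,\psi\bigl(g^i_j(Y_n^i),U_n\bigr).
$$

Put $w_j=w(\hat X_{j\ell})$. For fixed $i$, the variable $V^i_j-w_jZ^i_j$ is the sum over $n\in B_j$ of
$$
\bigl(w(Y_n^i)-w_j\bigr)\psi(p^i,U_n)+w(Y^i_n)\bigl[\psi(g_j^i(Y^i_n),U_n)-\psi(p^i,U_n)\bigr].
$$
These are martingale differences, because $Y_n^i$ and $g^i_j$ are $\cF_n$-measurable for $n\ge j\ell$. The bracket has conditional variance at most $v_*$, and it vanishes unless $\dist(Y^i_n,\Gamma_j)<r$. The earlier choices $i_0,\dots,i_{j-1}$ are $\cU$-measurable, so Step~4 applies to $Y^i$. We obtain
\begin{equation}\label{fo:loss}
\begin{split}
\EE\bigl[(V^i_j-w_jZ^i_j)^2\bigr]&\le C\ell^2h+Cv_*\sum_{n\in B_j}\PP\bigl(\dist(Y^i_n,\Gamma_j)<r\bigr)\\
&\le C\ell^2h+Cv_*\sum_{l=1}^{\ell}\Bigl(\frac r{\sqrt{lh}}\Bigr)^{1/2}
\le C\ell^2h+C\varepsilon^{3/4}\ell v_* ,
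\end{split}
\end{equation}
with $C$ independent of $\varepsilon$. Since $|\hat X_n-x_0|\le\|b\|_\infty t_n+|\sigma W_{t_n}|$, there is $t_*\in(0,T]$ such that $\EE[w_j]\ge w(x_0)/2$ whenever $t_{j\ell}\le t_*$. Moreover, $w_j$ is independent of the seeds of $B_j$. Bounding $|V_j^{i_j}-w_jZ_j^{i_j}|$ by the sum over both values of $i$, we deduce from \eqref{fo:gain} and \eqref{fo:loss} that, for these blocks,
$$
\EE[V^{i_j}_j]\ge(c-C\varepsilon^{3/8})\sqrt{\ell v_*}-C\ell\sqrt h .
$$
Fix $\varepsilon$ small. Then $\ell\sqrt h=O(N^{-1/6})$, so the right side is at least $c/2$ for $N$ large. Taking $J=\lfloor t_*/(\ell h)\rfloor$ gives $\EE[\be\cdot D^\pi_{J\ell}]\ge c/\ell\ge cN^{-1/3}$. Lemma~\ref{le:reduction} gives (ii).

\vskip 6pt\noindent\textbf{Step 6: Proof of (iii). }
For $k=1$ this follows from (ii). Let $k\ge2$, and apply Lemma~\ref{le:hole} with $r=\varepsilon\sqrt h$. We construct policies $\pi_n$ and a trajectory $\hat X$ one step at a time, starting from $\pi_{-1}\equiv\mu$. Call $n$ \emph{active} if
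$$
\hat X_n\in O,\qquad|\hat X_n-\hat X_m|>2r\ \text{ for all }m<n,\qquad U_n\in G .
$$
If $n$ is not active, set $\pi_n=\pi_{n-1}$. If it is active, change the policy only on the ball of center $\hat X_n$ and radius $r$, where we set
\begin{equation}\label{fo:bump}
\pi_n(x)=\mu+\bigl(1-|x-\hat X_n|/r\bigr)(\mu^{U_n}-\mu).
\end{equation}
In both cases, compute $\hat X_{n+1}$ with $\pi_n$. The balls are disjoint, and the policy is $1$-Lipschitz on each of them and equal to $\mu$ on their boundaries and outside. Hence $\pi_n\in\Pi$. No ball contains an earlier state, so $\hat X$ is the sampled trajectory of the final policy $\pi$.

The variable $\zeta_n=\be\cdot\xi(\hat X_n,\pi_{n-1}(\hat X_n),U_n)$ is centered given $\cF_n$. At an active time, $\pi_{n-1}(\hat X_n)=\mu$ and $\pi(\hat X_n)=\mu^{U_n}$. Therefore
$$
\be\cdot\xi\bigl(\hat X_n,\pi(\hat X_n),U_n\bigr)\ge\zeta_n+c\,r^{1/k}\,\one_{\{n\text{ active}\}} .
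$$
By \eqref{fo:return} with $l=1$, and the independence of $U_n$ from $\cF_n$,
\begin{equation}\label{fo:active}
\PP(n\text{ active})\ge\frac1{2d}\bigl(1-\PP(\hat X_n\notin O)-C\varepsilon^{1/2}\bigr).
\end{equation}
For small fixed $\varepsilon$ and $t_*$, this is at least $1/(4d)$ whenever $t_n\le t_*$. Summing over $n$ gives $\EE[\be\cdot D^\pi_N]\ge cr^{1/k}\ge cN^{-1/(2k)}$, and Lemma~\ref{le:reduction} completes the proof.
\end{proof}

In practice, a policy is evaluated on several episodes. As long as these seldom come close to one another, averaging does not improve the rate.

\begin{corollary}
Assume that $\sigma$ is constant of rank $\kappa\ge3$. Let $\cE^1_N,\dots,\cE^S_N$ be the errors computed from $S=S_N$ independent copies of $W$ and of the seeds. If $S_N=o(N^{(\kappa-2)/3})$, then the assertions of Theorem~\ref{th:main} hold, under their respective assumptions, with $\Delta_N$ replaced by
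$$
\EE\Bigl[\sup_{\pi\in\Pi}\frac1S\sum_{s=1}^S\cE^s_N(\pi)\Bigr].
$$
The threshold on $N$ may depend on the sequence $(S_N)$.
\end{corollary}

\begin{proof}
The upper bound is immediate. For the lower bounds, run the construction of Step~5 or Step~6 on the episodes in turn. Each episode starts from the policy left by the previous one, and counts the set $\Gamma$ of states used in the earlier episodes as part of its past. The earlier trajectories are then preserved. We include the earlier episodes in $\cF_0$ and in $\cU$.

By Step~1, $\Gamma$ is covered by balls of radius $Cr$ whose expected number is at most $CSr^{-2}$. Under $\QQ$, the vector $\Lambda Y_n$ is independent of $\Gamma$ and has a density bounded by $t_n^{-\kappa/2}$. So
$$
\PP\bigl(\dist(Y_n,\Gamma)\le2r\bigr)\le\eta_n:=\min\bigl\{1,C(Sr^{\kappa-2}t_n^{-\kappa/2})^{1/2}\bigr\}.
$$
This subtracts at most $C\sqrt{\ell v_*\eta_{j\ell}}$ from the lower bound on $\EE[V_j^{i_j}]$, and at most $\eta_n$ from \eqref{fo:active}. In both constructions $r=O(N^{-1/3})$, so $\eta_n\to0$ uniformly for $t_n$ bounded away from zero. After summation over $j$ or $n$, the additional losses are negligible compared with the gains.
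\end{proof}

\section{\textbf{Noise of Rank One or Two}}
\label{se:low}

The assumption $\kappa\ge3$ cannot be dropped from the lower bounds of Theorem~\ref{th:main}. For ranks one and two, the path occupies fewer regions and the convergence is faster.

\begin{proposition}
Let $\kappa\in\{1,2\}$, and set
$$
r_N=N^{-2/\max(5,3k)}\ \text{ if }\kappa=1,\qquad r_N=(N\log N)^{-1/\max(3,2k)}\ \text{ if }\kappa=2 .
$$
In every model with a constant volatility of rank $\kappa$, we have $\Delta_N(\rho^*)\le Cr_N$ for $N\ge2$. In the model on $\RR\times\RR^\kappa\times\RR^k$ given by
$$
ds_t=dt,\qquad dz_t=dB_t,\qquad dy_t=a_t\,dt,
$$
where $B$ consists of $\kappa$ coordinates of $W$, every sampler satisfies $\Delta_N(\rho)\ge cr_N$ for $N$ large.
\end{proposition}

\begin{proof}
Put $\varphi(r)=r^{3/2}$ if $\kappa=1$, and $\varphi(r)=r^2\log(2/r)$ if $\kappa=2$.

\vskip 6pt\noindent\textbf{Step 1: Upper bound. }
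Cut $[0,T]$ into intervals of length $r/2$. On each of them, the range of $\sigma W$ has an $r/4$-net whose size is at most $Cr^{-\kappa}$ times the $\kappa$-dimensional volume of its $r$-neighborhood. The expected volume is at most $C\sqrt r$ if $\kappa=1$. If $\kappa=2$, it is at most $Cr/\log(2/r)$ by scaling, because the planar Wiener sausage of unit radius and duration $t$ has expected area asymptotic to $2\pi t/\log t$~\cite{Spitzer}. Thus $\EE[H(r)]\le C/\varphi(r)$, and $\EE[\cH_j]\le C/\varphi(2^{-j})$.

For $\kappa=1$, the choice $2^J\asymp(MN)^{2/5}$ bounds \eqref{fo:chain} by $CM^{3/5}N^{-2/5}$. For $\kappa=2$, the choice $2^J\asymp(MN\log N)^{1/3}$ bounds it by $C(M^2/(N\log N))^{1/3}$. Summing over $M=2^l$ as in \eqref{fo:sum} gives $Cr_N$.

\vskip 6pt\noindent\textbf{Step 2: Lower bound. }
We use policies depending only on $(s,z)$. The points $(t_n,z_{t_n})$, $n<N$, then depend neither on the policy nor on the seeds. Partition $\RR^{1+\kappa}$ into cubes $Q$ of side $r$, with an independent uniform shift. Let $n_Q$ count the points in $Q$, and let $n'_Q$ count those in the concentric cube of side $r/2$. Since $\PP(|B_t|\le Cr)$ decreases in $t$,
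\begin{equation}\label{fo:counts}
\begin{split}
\EE\sum_Qn'_Q&=2^{-1-\kappa}N,\\
\EE\sum_Qn_Q(n_Q-1)&\le\frac{2N}h\int_0^r\PP(|B_t|\le Cr)\,dt\le CN^2\varphi(r).
\end{split}
\end{equation}

Suppose $k=1$. Choose $r$ with $N\varphi(r)=1/r$, so that $r\asymp r_N$, and take $a_0=0$, $a_1=1$. On each $Q$ we use $\mu_p$ with either $p=1/2$ or $p=1/2+\dist(\cdot,Q^c)$, whichever makes the sum of $\psi$ over the points of $Q$ larger. The resulting policy belongs to $\Pi$. Put $v_Q=rn'_Q/8$. As $v\mapsto v/\sqrt{3v+4}$ is increasing, Lemma~\ref{le:coin} shows that the conditional mean of this sum is at least $v_Q/(2\sqrt{3v_Q+4})$. H\"older's inequality and \eqref{fo:counts} give
$$
\EE\sum_Q\frac{v_Q}{\sqrt{3v_Q+4}}\ge\frac{\bigl(\EE\sum_Qv_Q\bigr)^{3/2}}{\bigl(\EE\sum_Qv_Q(3v_Q+4)\bigr)^{1/2}}\ge cNr .
$$
So the last coordinate of $D_N^\pi$ has mean at least $cr_N$.

Suppose $k\ge2$. Choose $r$ with $N\varphi(r)=\varepsilon$, a small constant, so that $r^{1/k}\asymp r_N$. By \eqref{fo:counts}, the expected number of cubes with $n_Q=n_Q'=1$ is at least $cN$. Apply Lemma~\ref{le:hole} with $r/4$ in place of $r$. Its conclusion holds for all states, because $b$ does not depend on the state. Around the point of each such cube, place a bump \eqref{fo:bump} of radius $r/4$ in the variables $(s,z)$ if its seed lies in $G$, and use $\mu$ elsewhere. The bumps are disjoint and contain no other point, so $\EE[\be\cdot D_N^\pi]\ge cr_N$. In both cases we conclude with Lemma~\ref{le:reduction}.
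\end{proof}

\section{\textbf{What Goes Wrong when the Volatility Depends on the State?}}
\label{se:lipschitz}

We return to a general Lipschitz volatility, still free of the control. Lemma~\ref{le:reduction} is no longer available, and the estimate of~\cite{CL} relies on a martingale inequality for the diffusion term. A policy selected after seeing $W$ can use this term to amplify a small sampling error. The next theorem gives the size of the amplification. Its families of policies are finite and deterministic, so the relaxed states are all defined outside a single null set.

\begin{theorem}\label{th:lipschitz}
\textup{(i)} In every model, for every sampler and every set $\Pi'\subset\Pi$ of $K\ge2$ policies,
$$
\EE\Bigl[\max_{\pi\in\Pi'}\cE_N(\pi)\Bigr]\le CN^{-1/2}\exp\bigl(C\sqrt{\log K}\bigr).
$$
Moreover, there is a model with $d=3$ and $k=1$ in which the following hold.

\textup{(ii)} For $N$ large and $2\le K\le\exp((\log N)^2)$, there is a set $\Pi'\subset\Pi$ of at most $K$ policies such that, for every sampler,
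$$
\EE\Bigl[\max_{\pi\in\Pi'}\cE_N(\pi)\Bigr]\ge cN^{-1/2}\exp\bigl(c\sqrt{\log K}\bigr).
$$

\textup{(iii)} For each $\varepsilon>0$ there are $c_\varepsilon>0$ and $N_\varepsilon$ such that, for $N\ge N_\varepsilon$, some set $\Pi'\subset\Pi$ of at most $\exp((\log N)^{2+\varepsilon})$ policies satisfies $\EE[\max_{\pi\in\Pi'}\cE_N(\pi)]\ge c_\varepsilon$ for every sampler.
\end{theorem}

\begin{proof}
\ \vskip 4pt\noindent\textbf{Step 1: Proof of (i). }
Fix $\pi\in\Pi$ and $p\ge2$. For a continuous martingale $M$ started at zero, $\|\sup_{s\le t}|M_s|\|_p\le C\sqrt p\,\|\langle M\rangle_t^{1/2}\|_p$ with $C$ independent of $p$~\cite{BY}. Together with the inequalities of Minkowski and Gronwall, this gives $\|\sup_t|X^\pi_t|\|_p\le Ce^{Cp}$. Hence $\|X^\pi_t-X^\pi_{\underline t}\|_p\le Ce^{Cp}\sqrt h$. The martingale $D^\pi$ has increments bounded by $Ch$, so the inequalities of Azuma and Doob give $\|\max_n|D^\pi_n|\|_p\le C\sqrt{ph}$.

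The identity in the proof of Lemma~\ref{le:reduction} now has the additional term
$$
\sum_{m<n}\int_{t_m}^{t_{m+1}}\bigl(\sigma(\hat X^\pi_m)-\sigma(X^\pi_t)\bigr)dW_t .
$$
It follows that $u_n=\|\max_{m\le n}|X^\pi_{t_m}-\hat X^\pi_m|\|_p^2$ satisfies $u_n\le Ce^{Cp}h+Cph\sum_{m<n}u_m$. Therefore $\|\cE_N(\pi)\|_p\le Ce^{Cp}N^{-1/2}$. The expected maximum over $\Pi'$ is at most $K^{1/p}$ times this bound, and we choose $p=2+\sqrt{\log K}$.

\vskip 6pt\noindent\textbf{Step 2: The model and the policies. }
Let $T=3$, let $\chi(s)=\min(1,(1-s)^+)$, and let $B$ be the third coordinate of $W$. The state $(s,x,y)$ starts from the origin and follows
\begin{gather*}
ds_t=dt,\qquad dx_t=(2a_t-1)\,dt,\\
dy_t=\chi(s_t)(2a_t-1)\,dt+\sgn(y_t)\min\bigl\{|y_t|,\,x_t^+,\,(s_t-1)^+\bigr\}\,dB_t .
\end{gather*}
The drift is bounded and Lipschitz. The volatility is the projection of $y$ on an interval with Lipschitz endpoints, so it is Lipschitz. We use policies which choose the action $1$ with probability $(1+v(s))/2$ and the action $0$ otherwise, where $v$ is $1$-Lipschitz and vanishes outside $[2,3]$. Since $\chi v=0$, the relaxed state has $x_t=\int_0^tv$ and $y\equiv0$. So $\cE_N\ge\max_n|\hat y_n|$.

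Let $\tau_1,\dots,\tau_I\ge N^{-1/5}$ satisfy $5\sum_i\tau_i\le1$. Starting from time $3$ and going backward, lay down adjacent intervals of lengths $5\tau_1,\dots,5\tau_I$. They are thus visited in the order $I,I-1,\dots,1$. Let $P_i$ be the middle fifth of the $i$-th interval, taken half open. Given signs $\varsigma\in\{-1,1\}^I$, define $v$ as follows. On the $i$-th interval, $\varsigma_iv$ is a symmetric tent of height $\tau_i$ over the first two fifths, zero on $P_i$, and minus such a tent over the last two fifths. Elsewhere $v=0$. Then
$$
x_t=\varsigma_i\tau_i^2\qquad\text{for }t\in P_i .
$$
Let $\Pi'$ consist of these $2^I$ policies. We shall examine the one with
$$
\varsigma_i=\sgn(\Xi_i),\qquad \Xi_i=\sum_{n:\,t_n\in P_i}\Delta B_n .
$$
It switches the volatility on during $P_i$ precisely when $B$ increases over $P_i$. Put $\lambda_i=\sum_{l\le i}\sqrt{\tau_l/(2\pi)}$, with $\lambda_0=0$.

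\vskip 6pt\noindent\textbf{Step 3: Amplification of the sampling error. }
Let $n_1$ be the first index with $t_{n_1}\ge1$. For $n\ge n_1$ we have $\hat y_{n+1}=\hat y_n(1+c_n\Delta B_n)$, where $c_n\in[0,1]$ is a function of the current state. There is an absolute constant $L$ such that, for $N$ large, the following hold together with probability at least $1/2$:
\begin{enumerate}
\item[(a)] $\bigl|\log(\sqrt N|\hat y_{n_1}|)\bigr|\le L$;
\item[(b)] $\max_n|\hat x_n-x_{t_n}|\le LN^{-1/2}$;
\item[(c)] $\max_n|\Delta B_n|\le1/2$, $\ \sum_n|\Delta B_n|^2\le L$, and $\sup_{t\le3}|B_t|\le L$;
\item[(d)] the partial sums of $c_n\Delta B_n$, over $n\ge n_1$ with $t_n\notin\bigcup_iP_i$, are bounded in absolute value by $L$;
\item[(e)] $\bigl|\sum_{l>i}\Xi_l^+-(\lambda_I-\lambda_i)\bigr|\le L$ for $0\le i\le I$.
\end{enumerate}
Indeed, $\hat y_{n_1}$ is the sum over $n<n_1$ of $h(1-t_n)$ times independent fair signs, so (a) follows from the central limit theorem. Given $W$, the policy is fixed and the actions are independent, so Doob's inequality gives (b). Property (c) is standard. For (d), enlarge the filtration at time zero with all the seeds and all the increments $\Delta B_n$ with $t_n\in\bigcup_iP_i$. The signs $\varsigma_i$ are then known from the start, and each remaining increment is still independent of the past. The sums in (d) therefore form a martingale of variance at most $3$. Finally, the $\Xi_l^+$ are independent with total variance at most $3$, and $|\EE[\Xi_l^+]-\sqrt{\tau_l/(2\pi)}|\le\sqrt h$. Since $I\le N^{1/5}$, Kolmogorov's inequality gives (e).

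Work on this event. Let $\nu$ be the first $n$ such that $t_n\in P_i$ and $|\hat y_n|>\tau_i^2/2$ for some $i$, and let $i_*$ be that $i$. If there is no such $n$, set $\nu=N$ and $i_*=0$. By (a) and (c), $\hat y_n\ne0$ for $n\ge n_1$. For $N$ large, $LN^{-1/2}<\tau_l^2/2$ for all $l$. So (b) shows that, for $n<\nu$ with $t_n\in P_l$, we have $c_n=1$ if $\varsigma_l=1$ and $c_n=0$ otherwise. Each $P_l$ with $l>i_*$ thus contributes exactly $\Xi_l^+$ to $\sum_{n_1\le n<\nu}c_n\Delta B_n$. The unfinished interval $P_{i_*}$, if there is one, contributes at most $2L$ in absolute value. Using $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, we conclude that
\begin{equation}\label{fo:amplify}
\bigl|\log(\sqrt N|\hat y_\nu|)-(\lambda_I-\lambda_{i_*})\bigr|\le6L .
\end{equation}

\vskip 6pt\noindent\textbf{Step 4: Choice of the intervals. }
For (ii), take $I=\lfloor\log_2K\rfloor$ and $\tau_i=1/(5I)$. Then $\lambda_I=\sqrt{I/(10\pi)}\le\frac14\log N$. By \eqref{fo:amplify}, $|\hat y_\nu|\le e^{6L}N^{-1/4}$, which is less than $\tau_i^2/2$ for $N$ large. Hence $i_*=0$, and $|\hat y_N|\ge e^{-6L}N^{-1/2}e^{\lambda_I}$ with probability at least $1/2$. This proves (ii).

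For (iii), choose $\eta\in(0,1)$ with $2/(1-\eta)<2+\varepsilon$. Take $\tau_i=c_\eta i^{-1-\eta}$, with $c_\eta$ such that $5\sum_{i\ge1}\tau_i=1$. Then $\lambda_i\asymp i^{(1-\eta)/2}$. Let $I$ be the least integer with $\lambda_I\ge\frac12\log N$, so that $I=O((\log N)^{2/(1-\eta)})$. For $N\ge N_\varepsilon$, we have $\tau_I\ge N^{-1/5}$ and $2^I\le\exp((\log N)^{2+\varepsilon})$. Now \eqref{fo:amplify} yields
$$
e^{-6L-\lambda_{i_*}}\le|\hat y_\nu|\le e^{6L+1-\lambda_{i_*}} .
$$
If $i_*\ge1$, the upper bound forces $\tau_{i_*}^2/2<e^{6L+1-\lambda_{i_*}}$. Since $\tau_i^2$ decays polynomially and $e^{-\lambda_i}$ decays faster than any power, $i_*$ is bounded by a constant depending only on $\eta$. The lower bound then proves (iii).
\end{proof}

The Euler scheme of the relaxed equation also has $y\equiv0$ in this example. The error which is amplified therefore comes entirely from the sampling of the actions.

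Our results leave some cases open. The volatility of the example is degenerate and not differentiable, and we have not determined the uniform rate for a smooth non-constant volatility. Nor do we claim that Theorem~\ref{th:main}\,(i) is sharp when $\sigma=0$. Finally, the lower bounds of Sections~\ref{se:main} and~\ref{se:low} concern the whole class $\Pi$, and a smaller parametric family of policies may converge faster.

\end{document}
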